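# Batch Active Learning of Linear Separators Can Be Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch active learner holds a pool of unlabeled instances and asks for $\lambda$ labels at each iteration. For problems on which sequential active learning works best, Rolet and Teytaud placed the resulting speed-up between $\log\lambda$ and $V\log\lambda$, where $V$ is the VC-dimension. This paper determines what can be guaranteed for linear separators.

There are two main results. First, on any pool of $n$ points of $\mathbb R^d$, $T$ sequential queries can be replaced by $T/\lambda+O(d\log n/\log\lambda)$ iterations. Second, the last term cannot be reduced. We construct pools on which *every* linear separator is identified by $O(d\log n)$ sequential queries, whereas $\Omega(d\log n/\log\lambda)$ iterations are needed for all $2\le\lambda\le n^{c}$. The construction can also place the end of the linear speed-up at any batch size from 1 to about $d/2$. Thus neither the dimension nor the efficiency of the sequential learner tells how large a batch is useful.

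## 1 Introduction

In active learning (AL), the learner decides which instances are sent to a costly labeling oracle. On favorable problems this reduces the number of labels needed for precision $\epsilon$ from about $V/\epsilon$ to about $V\log(1/\epsilon)$. The price is that each query waits for the previous answer. Batch AL sends $\lambda$ queries at once, and its *speed-up* is the factor by which this divides the number of iterations.

Rolet and Teytaud [17] proved that on such problems the speed-up is $\Omega(\log\lambda)$ and $O(V\log\lambda)$. They proved it to be linear until $\lambda=V$ for boxes, and observed the same behavior experimentally for linear separators on the sphere. They drew the practical rule that a problem suited to AL benefits from about $V$ simultaneous queries.

We show that this rule fails for the class of all linear separators, as badly as it can. There is a distribution on $\mathbb R^d$ for which $\Theta(d\log(1/\epsilon))$ sequential queries suffice, and yet the speed-up is only $\Theta(\log\lambda)$. Queries are restricted to the support of the distribution, as is usual in pool-based AL. The plan is the following:

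- Section 2 fixes the model and recalls a few tools;
- Section 3 gives an upper bound valid for every pool;
- Section 4 constructs pools on which linear separators attain this bound;
- Section 5 combines these pools into one distribution that works for all small $\epsilon$;
- Section 6 discusses the results.

### State of the art

**Linear separators.** Dasgupta [6] observed that when the pool is in convex position, all its labels may be needed. Such a pool is hard sequentially, but it parallelizes perfectly. Under uniform or log-concave distributions, margin-based algorithms use $O(\log(1/\epsilon))$ batches of about $d$ labels [1, 2], so these problems also parallelize well. Gonen, Sabato and Shalev-Shwartz [11] compete with the best sequential algorithm on an arbitrary pool. If any point of $\mathbb R^d$ may be queried, nearly $d\log n$ sequential queries always suffice [15]. See [20] for a recent comparison of the two query models.

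**Batch active learning.** Chen and Krause [5] compare a greedy policy with the best policy of the same batch size. Esfandiari, Karbasi and Mirrokni [7] compare with the best sequential policy; applied to linear separators, their number of iterations grows linearly with $d$. Gentile, Wang and Zhang [8] reach minimax rates with few batches under a noise model.

Strong lower bounds on the number of iterations are known for arbitrary set systems [9], Boolean formulas [4] and automata [3]. For linear separators on a sequentially easy pool, we know of no earlier lower bound beyond counting as in [17]. For $\lambda\ge d^2$, counting gives at most order $\log n/\log\lambda$. Our bound is $d$ times larger, and is tight.

We borrow the idea of pointer chasing (see [16]), and we build the pointers from Dasgupta's example. For a chosen subfamily of separators, these two ideas would be enough. The new step is to make *all* separators easy for a sequential learner without helping the batch learner. The upper bound of Section 3 combines halving (see [14]) with heavy paths [19], and we claim no novelty for that technique.

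## 2 Framework

Logarithms are binary, $[k]=\{1,\dots,k\}$, and all implicit constants are absolute. The separator with normal $w\in\mathbb R^d$ gives $x$ the label 1 if $x\cdot w\ge0$, and 0 otherwise. This class has VC-dimension $d$.

A *pool* is a finite set $X$ of nonzero points. At each iteration an algorithm queries at most $\lambda$ points of $X$, chosen from the earlier answers. Computation is free. We denote by $L_\lambda(X)$ the least worst-case number of iterations in which a deterministic algorithm finds all the labels of $X$. The speed-up is $L_1/L_\lambda$. We will compare it with

$$\psi_m(\lambda)=m\log(1+\lambda/m).$$

This function is nondecreasing in $m$ and $\lambda$, and $1\le\psi_m(1)\le2$. It is of order $\lambda$ until $\lambda=m$, and logarithmic afterwards.

**Generic targets.** Call $w$ *generic* if it is orthogonal to no point of the pool. For generic targets, the learning problem is unchanged if points are replaced by nonzero multiples. It is also unchanged if an invertible linear map is applied to the points and its inverse transpose to the targets.

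By changing signs, any pool can be put in an open halfspace $\{x\cdot u>0\}$. Then every labeling comes from a generic target: add a small positive multiple of $u$ to $w$. When constructing a pool, it is therefore enough to treat generic targets and to change signs at the end.

**Searches.** A *search* on a list $x_1,\dots,x_n$ returns an index $l\in\{0,\dots,n\}$ such that $x_l$ has label 1 and $x_{l+1}$ has label 0. By convention, $x_0$ has label 1 and $x_{n+1}$ has label 0. The labels need not be monotone. With $q$ queries per iteration, repeated subdivision takes $\lceil\log(n+1)/\log(q+1)\rceil$ iterations.

If $\lambda$ and the list lengths are at most $U^{O(1)}$, then $J$ searches can be run together in

$$O\big(J\log U/\psi_J(\lambda)\big)\tag{1}$$

iterations. Indeed, take $q=\lfloor\lambda/J\rfloor$ if $\lambda\ge J$, and otherwise run $\lambda$ binary searches at a time. A single query counts as a search.

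**Tools.** We use three standard facts.

- **(F1)** If $a$ is uniform in $[-1,1]^d$ and $\|y\|_2=1$, then $a\cdot y$ is symmetric and has density at most $\sqrt d/2$. (Condition on all coordinates except one with $|y_j|\ge d^{-1/2}$.)
- **(F2)** If the probabilities of some independent events sum to at most $p$, then at least $r$ of them occur with probability at most $p^r$.
- **(F3)** A family of sets with $v$ real parameters, defined by a bounded number of polynomial inequalities of bounded degree, has VC-dimension $O(v)$ [10]. Hence, for any probability measure, some set of $O(v)$ points meets every member of measure at least $1/5$ [13].

## 3 Batch Active Learning on an Arbitrary Pool

**Theorem 1 (Upper bound for batch AL).** *For any class $\mathcal F$ of labelings of a finite set $X$, and any $\lambda\ge1$,*

$$\frac{L_1(X)}{\lambda}\le L_\lambda(X)\le\frac{L_1(X)}{\lambda}+2\left\lceil\frac{\log|\mathcal F|}{\log(1+\lambda)}\right\rceil.$$

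**Remark.** By Sauer's lemma [18], $\log|\mathcal F|\le V\log(|X|+1)$.

**Proof.** The first inequality follows by asking the queries of each batch one by one.

For the second, take an optimal sequential decision tree. The *weight* of a node is the number of labelings that reach it. We follow the route of the target through the tree in phases.

Let a phase start at an internal node $v$. Call a descendant of $v$, or $v$ itself, *heavy* if its weight exceeds that of $v$ divided by $\lambda+1$. The heavy nodes form a subtree with at most $\lambda$ leaves, so fewer than $\lambda$ of them have two heavy children. Query these nodes in one iteration.

The answers select one maximal path from $v$ in the heavy subtree. The route follows this path as long as it stays heavy. Query the nodes of the path in order, $\lambda$ at a time, until the route reaches a leaf of the tree or a node that is not heavy.

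If the route has advanced by $a$ edges, the phase has cost at most $2+a/\lambda$ iterations. The values of $a$ sum to at most $L_1(X)$. Each phase except possibly the last divides the weight by at least $\lambda+1$, which bounds the number of phases. □

## 4 Linear Separators and Batch Active Learning

The main result shows that the additive term of Theorem 1 is needed for linear separators.

**Theorem 2 (Prescribed speed-up for linear separators).** *Let $d\ge3$, $k=\lfloor(d-1)/2\rfloor$, $m\in[k]$ and $N\ge256$ be integers. There is a pool $X\subset\mathbb R^d$ of $(dN)^{O(1)}$ points, among which are $kN$ "core" points, with the following properties.*

*(a) For the class of all linear separators and every $\lambda$,*
$$L_\lambda(X)=O\big(1+d\log(dN)/\psi_m(\lambda)\big).$$

*Consider any randomized algorithm that, for every linear separator, mislabels at most $k/2$ core points with probability at least $2/3$.*

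*(b) If its batch size is $\lambda\le N/(k\log N)$, it needs at least $k\log N/(24\,\psi_m(\lambda))$ iterations.*

*(c) If it uses $R$ iterations, with $1\le R\le k/(16m)$ and batches of any sizes, it needs at least $kN/(50R)$ queries.*

**Remark.** Take $m=1$ and $\epsilon=1/(4N)$. Spread half of the probability mass uniformly on the core and half on $X$. Error $\epsilon$ then allows at most $k/2$ mistakes on the core. So $R\le k/16$ iterations require $\Omega(d/(\epsilon R))$ labels. Passive learning uses $O(d/\epsilon)$ labels [12], and sequential AL uses only $O(d\log(d/\epsilon))$.

The proof occupies Sections 4.1 to 4.3. The idea is that certain *hard targets* encode symbols $t_1,\dots,t_k$, and the points that reveal $t_{i+1}$ can be found only when $t_i$ is known. Other separators may break this chain. A separator that does so, however, gives some linear form a value that it takes on no hard target. Near such values we place points that reveal all coordinates of the separator. On hard targets, these points give no shortcut.

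### 4.1 Construction of the pool

Let $e_0,\dots,e_{d-1}$ be the canonical basis, and set

$$U=100dN,\quad W=U^5,\quad \eta=U^{-2},\quad \delta=U^{-6},\quad \rho=U^{-8},\quad \mu=U^{-25}.$$

For $t\in[N]^k$, the hard target is

$$w^t=e_0+\sum_{i=1}^k\big(t_i\,e_{2i-1}+t_i^2\,e_{2i}\big),\qquad \|w^t\|_1\le U^2/2 .$$

For each *level* $i\in[k]$ and each $s\in[N]$, define

$$g_{i,s}=s^2e_0-2s\,e_{2i-1}+e_{2i},\qquad \Phi_i=\{e_{2i-1},\ e_{2i},\ N^2e_{2i-1}+e_{2i}\}.$$

Then $g_{i,s}\cdot w^t=(t_i-s)^2$. For $\varphi\in\Phi_i$, the value $\varphi\cdot w^t$ is a positive integer and an increasing function of $t_i$.

Split $[k]$ into $m$ nonempty blocks of at most $\lceil k/m\rceil$ consecutive levels. The first level of a block is a *source*. The *rulers* are the following vectors $b$:

1. $b=4Wg_{i,s}$, for $i\in[k]$ and $s\in[N]$;
2. $b=4Wg_{i,s}+\varphi$, for $i<k$, $s\in[N]$ and $\varphi\in\Phi_{i+1}$;
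3. $b=\varphi$, for $\varphi\in\Phi_i$ with $i$ a source.

The set $\Lambda_b$ of *legal values* is $\{0\}$ in case 1. In cases 2 and 3, it consists of the $N$ values of $\varphi$ on hard targets. There are at most $U$ rulers. Each has $\ell_1$ norm at most $U^7/2$, and at most $U^6$ if coordinate 0 is omitted.

Each ruler carries two kinds of *inner points*.

- The **marks** are $b-c\,e_0$, for $c\in\mu(\mathbb Z+\frac12)$ with $|c|\le W+1$.
- The **probes** are $b-c\,e_0+\delta e_j$, written $(b,j,c)$. Call $[r\rho,(r+1)\rho]$, with $r\in\mathbb Z$, a *cell of $b$* if it lies in $[-W,W]$ at distance at least $\eta$ from $\Lambda_b$. There is one probe for each $j\in[2k]$ and each cell of $b$, with $c$ chosen in that cell.

There are at most $U^{15}$ probes and at most $U^{32}$ inner points. The **core point** $x_{i,s}$ is the mark of $4Wg_{i,s}$ with $c=\mu/2$.

**Lemma 1.** *The values $c$ of the probes can be chosen so that the following holds. Let $\mathcal B$ be any set of at most $11k$ rulers, and let $z_b$ ($b\in\mathcal B$) and $y_j$ ($j\in[2k]$) be any reals in $[-3W,3W]$. Then fewer than $209d$ probes $(b,j,c)$ with $b\in\mathcal B$ satisfy $|z_b+y_j-c|\le4\mu$.*

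**Proof.** Draw each $c$ uniformly in its cell, independently. Rounding $z$ and $y$ to multiples of $\mu$ changes the tolerance to $5\mu$. It leaves at most $(U^{32})^{13k}\le U^{208d}$ choices of $(\mathcal B,z,y)$.

For a fixed choice, each probe meets the condition with probability at most $10\mu/\rho=10U^{-17}$. These probabilities sum to at most $1/U$. Conclude by (F2) and a union bound. □

Fix such values. Now move each inner point by its own vector $U^{-29}a$, with $a\in[-1,1]^d$. The moved points keep their names, and they are the ones placed in the pool. Their norms are at most $U^7$, and

$$\text{if }\|w\|_2\le U^3,\text{ the move changes }x\cdot w\text{ by at most }\mu/10.\tag{2}$$

**Lemma 2.** *The moves can be chosen so that all inner points are nonzero and, for every unit vector $w$, fewer than $72d$ inner points satisfy $|x\cdot w|\le U^{-63}$.*

**Proof.** Draw the vectors $a$ uniformly and independently; the points are then almost surely nonzero. Take a $U^{-70}$-net of the sphere with at most $U^{71d}$ points. It suffices to treat net points, with tolerance $2U^{-63}$.

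For a fixed net point, (F1) bounds the probability for each inner point by $2\sqrt d\,U^{-34}$. These probabilities sum to at most $1/U$. Conclude by (F2) and a union bound. □

The last part of the pool deals with separators far from all hard targets. Call a unit vector $w$ *remote* if $|w_0|\le U^{-3}$. Let $\mathcal C=e_0+U^{-2}[-1,1]^d$. Every $x\in\mathcal C$ satisfies $x\cdot w^t\ge1/2$ for all $t$.

**Lemma 3.** *There are $O(d)$ segments in $\mathcal C$, each carrying $U^{77}+1$ equally spaced points including its endpoints, with the following property. If unit vectors $w,w'$ give the same labels to all these points and $w'$ is remote, then $\|w-w'\|_2\le U^{-70}$.*

**Proof.** For a remote $w'$ and a unit vector $u\perp w'$, consider the pairs $(A,B)\in\mathcal C^2$ such that

$$A\cdot w'>U^{-3},\qquad B\cdot w'<0,\qquad |\Delta|>U^{-6},\tag{3}$$

where $\Delta=(A\cdot w')(B\cdot u)-(A\cdot u)(B\cdot w')$.

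Draw $A$ and $B$ uniformly and independently. By (F1), each of the first two conditions has probability at least $\frac12-\sqrt d/U\ge0.49$. Fix an $A$ that meets the first. Then $\Delta=B\cdot y$, where $y=(A\cdot w')u-(A\cdot u)w'$ has norm at least $U^{-3}$. By (F1), the third condition fails with probability at most $\sqrt d/U\le0.01$.

So (3) has probability at least $0.49\cdot0.48>1/5$. By (F3), there are $O(d)$ pairs such that, for every $(w',u)$, one of them satisfies (3). Take the corresponding segments $[A,B]$.

Now write $w=w'\cos\theta+u\sin\theta$ with $\theta\in[0,\pi]$, and take a pair satisfying (3). On its segment, two consecutive points have labels 1 and 0 under both separators. So the first of them, $x$, satisfies $|x\cdot w|,|x\cdot w'|\le U^{-77}$. Moreover,

$$\Delta\sin\theta=(x\cdot w')\big((B-A)\cdot w\big)-(x\cdot w)\big((B-A)\cdot w'\big).$$

As $\|B-A\|_2\le1$, we get $\sin\theta\le2U^{-71}$. Hence $w$ is within $3U^{-71}$ of $w'$ or of $-w'$. The latter is impossible, since $A\cdot w'>U^{-3}$, $A\cdot w\ge0$ and $\|A\|_2\le2$. □

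The points of Lemma 3 are the *outer points*. The pool $X$ consists of the inner and outer points, so $|X|=O(U^{78})$.

### 4.2 Learning every separator: proof of (a)

If $\lambda\ge|X|$, one iteration suffices. Assume $\lambda<|X|$, so that Eq. 1 applies. Let the target $w$ be a generic unit vector.

**Step 1: the outer points.** The labels change at most once along a segment. Querying the endpoints and running $O(d)$ searches therefore gives all outer labels. Consider the unit vectors that produce these labels and are orthogonal to no outer point. They form a known connected set that contains $w$.

Suppose this set contains a remote $w'$. By Lemma 3, every inner point with $|x\cdot w'|>U^{-63}$ has the same label under $w$ as under $w'$. By Lemma 2, only $O(d)$ inner points remain. We query them and stop.

Otherwise $|w_0|>U^{-3}$, and the sign of $w_0$ is known by connectedness. After rescaling, and complementing all answers if needed, we may assume

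$$w_0=1,\qquad\|w\|_2\le U^3.$$

In particular, Eq. 2 applies, $|\delta w_j|\le U^{-3}$, and $|\varphi\cdot w|\le W/100$ for every $\varphi\in\Phi_i$.

**Reading a ruler.** To *read* $b$ is to run a search on its marks, sorted by increasing $c$. By Eq. 2 their labels are monotone, so all of them become known. There are two outcomes.

- The labels are all equal. Then $|b\cdot w|\ge W+\frac12$ with a known sign, and the labels of all probes of $b$ are known too.
- The labels change. The midpoint of the two values of $c$ at the change is a *reading* $z_b$, with $|z_b-b\cdot w|\le\mu$ and $|z_b|\le W+1$.

In the second case, each probe $x=(b,j,c)$ satisfies

$$|x\cdot w-(z_b+\delta w_j-c)|\le2\mu.\tag{4}$$

A reading with $|z_b|\le W/2$ is *illegal* if its distance to $\Lambda_b$ is at least $3\eta$.

**Lemma 4.** *Given one illegal reading, $2k$ simultaneous searches determine every $w_j$, $j\in[2k]$, within $3\eta$.*

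**Proof.** Every interval $[r\rho,(r+1)\rho]$ that meets $[z_b-\eta,z_b+\eta]$ is a cell of $b$. For each $j$, list the probes $(b,j,c)$ of these cells by increasing $c$. Since $\eta>\rho+U^{-3}+2\mu$, Eq. 4 shows that the first has label 1 and the last has label 0.

A search returns two consecutive probes with labels 1 and 0 and values $c\le c'\le c+2\rho$. By Eq. 4, $|\delta w_j-(c-z_b)|\le2\rho+2\mu\le3\rho$. Finally, $3\rho/\delta=3\eta$. □

**Step 2: following the chain.** Say that level $i$ is *decoded as* $s\in[N]$ if we know that

$$|w_{2i-1}-s|\le8\eta\quad\text{and}\quad|w_{2i}-s^2|\le8\eta .$$

We process the levels of each block in order, with the $m$ blocks in parallel. As soon as an illegal reading appears, we apply Lemma 4 to it and go to Step 3.

At a source $i$, read the three rulers $\varphi\in\Phi_i$. They yield readings in $[-W/2,W/2]$. If none is illegal, each $\varphi\cdot w$ is within $4\eta$ of a known legal value.

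At any other level $i$, level $i-1$ has been decoded as some $s$. Hence

$$|g_{i-1,s}\cdot w|\le8\eta(2N+1)\le1/16.$$

Read $4Wg_{i-1,s}$ and the three rulers $4Wg_{i-1,s}+\varphi$ with $\varphi\in\Phi_i$. All four yield readings in $[-W/2,W/2]$. If none is illegal, then $|4Wg_{i-1,s}\cdot w|\le4\eta$, so each $\varphi\cdot w$ is within $8\eta$ of a known legal value.

In both cases we obtain $s_1,s_2,s_3\in[N]$ such that $w_{2i-1}$, $w_{2i}$ and $N^2w_{2i-1}+w_{2i}$ are within $8\eta$ of $s_1$, $s_2^2$ and $N^2s_3+s_3^2$ respectively. The integer

$$N^2(s_1-s_3)+s_2^2-s_3^2$$

has absolute value at most $8\eta(N^2+2)<1$, so it is zero. Since $|s_2^2-s_3^2|<N^2$, this forces $s_1=s_2=s_3$. Level $i$ is decoded.

Whichever way Step 2 ends, we know a vector $\hat w$ with $\hat w_0=1$ and $|\hat w_j-w_j|\le8\eta$ for all $j\in[2k]$.

**Step 3: the remaining labels.** For every ruler, $|b\cdot\hat w-b\cdot w|\le8\eta U^6\le W/2$. So if $|b\cdot\hat w|\ge2W$, all points of $b$ have known labels.

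Few rulers are left. Fix $i$ in case 1, or $i$ and $\varphi$ in case 2. Then $b\cdot\hat w/(4W)$ is a monic quadratic polynomial in $s$. Its second divided difference at three distinct integers equals 1, and is at most twice its largest absolute value at these integers. So its absolute value is below $1/2$ at no more than two integers.

At most $8k+3m\le11k$ rulers therefore have $|b\cdot\hat w|<2W$. Read them all, and let $\mathcal B$ be the set of those that yield a reading. Only the probes of rulers in $\mathcal B$ can still be unknown.

For each $j$, merge the probes $(b,j,c)$ with $b\in\mathcal B$ into one list, sorted by the key $\kappa=c-z_b$. Run one search on this list. It returns consecutive probes with labels 1 and 0 and keys $\kappa_j^-\le\kappa_j^+$. If the search stops at an end of the list, ignore the missing key.

By Eq. 4, probes with $\kappa<\kappa_j^--4\mu$ have label 1, and probes with $\kappa>\kappa_j^++4\mu$ have label 0. Every other key is within $4\mu$ of $\kappa_j^-$ or of $\kappa_j^+$. Apply Lemma 1 once with $y_j=\kappa_j^-$ and once with $y_j=\kappa_j^+$. It shows that only $O(d)$ such probes exist, over all $j$ together. Query them.

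**Cost.** The algorithm has at most $\lceil k/m\rceil$ stages of at most $4m$ searches, and $O(1)$ stages of $O(d)$ searches. By Eq. 1 and the monotonicity of $\psi$, it uses $O(d\log U/\psi_m(\lambda))$ iterations. □

### 4.3 Lower bounds: proof of (b) and (c)

**Labels under hard targets.** Outer points have label 1. Call an inner point an $(i,s)$-*point* if its ruler involves $g_{i,s}$. If $t_i\ne s$, then $b\cdot w^t\ge4W$ and the label is 1.

If $t_i=s$, or if the ruler is of case 3, then $b\cdot w^t\in\Lambda_b$. This value is at distance at least $\mu/2$ from $c$ for a mark, and at least $\eta$ for a probe. By Eq. 2 and $|\delta w^t_j|\le U^{-3}$, the label is 1 exactly when $b\cdot w^t>c$. Thus hard targets are generic, and:

- a point on a ruler of case 3 compares $t_i$ with a threshold, where $i$ is a source;
- an $(i,s)$-point has label 1 unless $t_i=s$, in which case its label is constant or compares $t_{i+1}$ with a threshold;
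- the core point $x_{i,s}$ has label 0 exactly when $t_i=s$.

Draw $t$ uniformly in $[N]^k$. By fixing the random bits, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ over $t$. Its output defines a guess $\hat t$: let $\hat t_i$ be the first $s$ for which $x_{i,s}$ is labeled 0, or 1 if there is none. On success, $\hat t_i=t_i$ for at least $k/2$ levels. Let $R$ and $Q$ bound the numbers of iterations and queries.

**A stronger oracle.** When an $(i,s)$-point is queried, we say that $s$ is *tried* at level $i$, and we also reveal whether $t_i=s$. If it is, the query is a *hit* and level $i$ becomes *solved*.

Between iterations, an unsolved level is *open* if it is a source or if the preceding level is solved. Otherwise it is *closed*. A hit is *lucky* if its level was closed at the start of the iteration.

Any history is a conjunction of conditions that each involve one coordinate of $t$. Given the history, $t$ is therefore uniform on a product set. For a closed level $i$, the only conditions on $t_i$ are failed tries, so $t_i$ is uniform on the values not yet tried.

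**Proof of (b).** If $\lambda R>N/10$, then $R>k\log N/10$, and the bound holds since $\psi_m\ge1$. So assume $Q=\lambda R\le N/10$. A lucky hit then occurs with probability at most $Q/(N-Q)\le1/9$.

We count the histories without lucky hits. In such a history, the solved levels form an initial segment of each block, so at most $m$ levels are open. Let $K$ consist of the open levels and their successors, so that $|K|\le2m$.

If the next iteration has no lucky hit, its answers are determined by the history and by the tries and threshold comparisons on the coordinates $t_i$, $i\in K$. Each query puts at most three cuts in the ranges of these coordinates: two for a try and one for a threshold. If level $i$ receives $c_i$ cuts, the number of outcomes is at most

$$\prod_{i\in K}(1+c_i)\le\Big(1+\frac{3\lambda}{2m}\Big)^{2m}\le2^{3\psi_m(\lambda)}.$$

There are thus at most $2^{3R\psi_m(\lambda)}$ such histories. Each yields one guess, which agrees in at least $k/2$ coordinates with at most a fraction $2^kN^{-k/2}\le N^{-k/4}$ of the vectors $t$. Hence

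$$\frac23\le\frac19+2^{3R\psi_m(\lambda)}N^{-k/4}.$$

This gives $3R\,\psi_m(\lambda)\ge\frac k4\log N-1\ge\frac k8\log N$. □

**Proof of (c).** Call a level *crowded* if at least $N/2$ values are tried there during the run. At most $2Q/N$ levels are crowded.

At a closed level where fewer than $N/2$ values have been tried, a query is a hit with conditional probability at most $2/N$. So the expected number of levels with a lucky hit is at most $2Q/N+2Q/N$.

By induction, a level solved at iteration $r$ lies at most $r-1$ places after a source or a level with a lucky hit. At the end, the expected number of levels that are not closed is therefore at most $(R+1)(m+4Q/N)$.

A closed level that is not crowded is guessed correctly with conditional probability at most $2/N$. The expected number of correct coordinates is at least $k/3$, so

$$\frac k3\le(R+1)\Big(m+\frac{4Q}N\Big)+\frac{2Q}N+\frac{2k}N\le\frac k8+\frac{10RQ}N+\frac k{128}.$$

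Hence $Q\ge kN/(50R)$. This completes the proof of Theorem 2. □

### 4.4 The worst-case number of iterations

**Corollary 1 (Tightness of Theorem 1).** *There is a constant $C$ such that the following holds for $d\ge3$, $n\ge d^C$, $\lambda\le n^{1/C}$ and $Cd\log n\le T\le n$. For linear separators, over all pools $X\subset\mathbb R^d$ with $|X|\le n$ and $L_1(X)\le T$,*

$$\max_X L_\lambda(X)=\Theta\Big(\frac T\lambda+\frac{d\log n}{\log(1+\lambda)}\Big).$$

**Proof.** The upper bound is Theorem 1.

For the first term, take $T$ points on a circle in a plane that avoids the origin [6]. The all-zero labeling and every labeling with a single 1 are realizable, so $L_1=T$.

For the second term, apply Theorem 2 with $m=1$ and $N=\lfloor n^c\rfloor$, where $c>0$ is a small constant. For $C$ large enough, $|X|\le n$, $L_1(X)\le T$ and $\lambda\le N/(k\log N)$. □

## 5 Packing Numbers and a Single Distribution

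The bounds of [17] concern one distribution $P$ on a domain $D$, with queries anywhere in $D$. Let $L_\lambda(\epsilon)$ be the least worst-case number of iterations needed to reach error at most $\epsilon$ under $P$. Let $pack(\epsilon)$ be the largest number of targets that pairwise disagree on mass at least $2\epsilon$.

**Theorem 3 (All precisions at once).** *There is a constant $C$ with the following property. For $d\ge3$ and $1\le m\le(d-1)/2$, there is a distribution $P$ on a countable subset $D$ of the unit sphere of $\mathbb R^d$ such that, for the class of all linear separators, all $\epsilon\le d^{-C}$ and all $\lambda\le\epsilon^{-1/5}$,*

$$pack(\epsilon)\ge(4\epsilon)^{-d/64}\qquad\text{and}\qquad L_\lambda(\epsilon)=\Theta\Big(\frac{d\log(1/\epsilon)}{m\log(1+\lambda/m)}\Big).$$

*The lower bound holds for randomized algorithms with success probability $2/3$. The upper bound only queries points of mass at least $\epsilon^{C}$.*

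**Remark.** Up to constants, the packing exponent and the sequential complexity are the same as for the uniform distribution on the sphere. The speed-up, however, is $\Theta(\psi_m(\lambda))$ for an arbitrary $m$. By the last assertion, an unlabeled sample of size $\epsilon^{-O(1)}$ contains all the required queries with high probability.

**Proof.** Let $N_1=\max(256,d)$ and $N_{r+1}=N_r^2$. Let $X_r$ be the pool of Theorem 2 for $N_r$. We first position the pools so that none gives information on the hard targets of another.

For a given pool, choose a unit vector $h$ close to $e_0$ that is positive on all hard targets and parallel to no pool point. Choose a unit vector $u\perp h$ orthogonal to no pool point, and change signs so that $x\cdot u>0$ on the pool.

Consider the linear map that multiplies $u$ by $\xi$, divides $h$ by $\xi$, and fixes their orthogonal complement. Apply it to the points and its inverse to the targets, then normalize. As $\xi\to\infty$, all pool points tend to $u$ and all hard targets tend to $h$. For pool $r$, an orthogonal map then sends $(u,h)$ to

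$$u_r=\tfrac1{\sqrt2}\big(1,-\cos\tfrac1r,-\sin\tfrac1r,0,\dots,0\big),\qquad h_r=\tfrac1{\sqrt2}\big(1,\cos\tfrac1r,\sin\tfrac1r,0,\dots,0\big).$$

The product $u_r\cdot h_{r'}$ is symmetric in $r,r'$, and $\gamma_r=\inf_{r'\ne r}u_r\cdot h_{r'}$ is positive. Take $\xi$ so large that the points and hard targets of pool $r$ are within $\gamma_r/3$ of $u_r$ and $h_r$ respectively. Every hard target of pool $r$ then gives label 1 to every point of every other pool.

Let $P_r$ spread half of its mass uniformly on $X_r$ and half on its core. Set $P=\sum_rp_rP_r$, with $p_r=1/N_r$ for $r\ge2$ and the remaining mass on $r=1$.

*Upper bound.* Let $r$ be least with $N_{r+1}\ge2/\epsilon$, so that $N_r\le2/\epsilon$. Learn $X_1,\dots,X_r$ exactly and output a consistent separator. The error is at most $\sum_{j>r}p_j\le\epsilon$, and every queried point has mass $\epsilon^{O(1)}$.

There is a constant $C'$ with $|X_j|\le N_j^{C'}$. The pools with $N_j^{C'}\le\lambda$ have at most $2\lambda$ points in total, and are queried in two iterations. Each other pool costs $O(d\log N_j/\psi_m(\lambda))$ by Theorem 2(a). Since $\sum_{j\le r}\log N_j\le2\log N_r$, the upper bound follows.

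*Lower bound.* Now let $r$ be largest with $4N_r^2\le1/\epsilon$, so that $N_r>(4\epsilon)^{-1/4}$. Each core point of $X_r$ has mass at least $1/(2kN_r^2)$. Error $\epsilon$ thus allows at most $k/2$ mistakes on this core.

The proof of Theorem 2(b) uses only hard targets, and for these, queries outside $X_r$ have a fixed answer. For $C$ large enough, $\lambda\le\epsilon^{-1/5}\le N_r/(k\log N_r)$. So Theorem 2(b) gives the lower bound.

*Packing.* Each $t$ agrees in at least $k/2$ coordinates with at most a fraction $N_r^{-k/4}$ of $[N_r]^k$. A greedy choice gives at least $N_r^{k/4}$ vectors that pairwise differ in more than $k/2$ coordinates. Their targets disagree on more than $k$ core points, hence on mass at least $2\epsilon$. Since $k\ge d/4$, we have $N_r^{k/4}\ge(4\epsilon)^{-d/64}$. □

## 6 Discussion

For linear separators in dimension $d$, we have shown that:

- batches always give a linear speed-up, up to $O(d\log n/\log\lambda)$ additional iterations;
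- this additive term is necessary, even on pools where sequential AL is information-theoretically optimal;
- on such pools, $R=o(d)$ iterations may save only a factor $O(R)$ over the labels of passive learning;
- the linear speed-up can end at any batch size from 1 to about $d/2$.

The final pools lie in open halfspaces, so they can be rescaled into an affine hyperplane. Theorem 2 therefore also holds for affine separators of $\mathbb R^{d-1}$.

The lower bounds rely on queries being confined to the pool, and say nothing about learners that may query all of $\mathbb R^d$. The pools are worst-case constructions, and we made no attempt to reduce the exponent in their size. It remains open whether the bound $\Omega(d\log n/\log\lambda)$ persists up to $\lambda=n^{1-o(1)}$.

## References

1. M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.
2. M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.
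3. J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe. An optimal parallel algorithm for learning DFA. In *COLT*, 1994.
4. N. H. Bshouty and R. Cleve. On the exact learning of formulas in parallel. In *FOCS*, 1992.
5. Y. Chen and A. Krause. Near-optimal batch mode active learning and adaptive submodular optimization. In *ICML*, 2013.
6. S. Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, 2005.
7. H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.
8. C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.
9. R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. In *ICML*, 2021.
10. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18:131–148, 1995.
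11. A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *J. Mach. Learn. Res.*, 14, 2013.
12. S. Hanneke. The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.*, 17, 2016.
13. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.
14. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.
15. M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. In *FOCS*, 2020.
16. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1):211–219, 1993.
17. P. Rolet and O. Teytaud. Complexity bounds for batch active learning in classification. In *ECML*, 2010.
18. N. Sauer. On the density of families of sets. *J. Comb. Theory, Ser. A*, 13(1):145–147, 1972.
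19. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3):362–391, 1983.
20. G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.
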